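\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{problem}{\bf Problem}
\numberwithin{equation}{section}

\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\me}{\mathbf{m}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ov}[1]{\overline{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ess}{ess}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\Piv}{Piv}

\title{Arrow type theorems for weakly median-preserving mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a mapping from a finite product of median algebras to a median algebra that sends the median of any three points into the convex hull of their images. If the codomain is a tree, we show that $f$ depends on at most four arguments, or has an argument each value of which leaves at most two others essential. This property characterizes trees. If the codomain has finite rank $r$, then $f$ can be evaluated by reading at most $4r$ adaptively chosen arguments. If we only assume that $f$ takes $c$ values and that its fibres are subalgebras, then $4(c-1)$ adaptively chosen arguments suffice, and $f$ depends on at most $32c(c-1)$ arguments. The bounds $4r$ and $4(c-1)$ are attained, and the last bound is optimal up to a constant factor.
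\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Median algebras give a common description of betweenness in trees, distributive lattices and hypercubes (see, e.g., \cite{BH,Bow}). Such an algebra $\alg{A}$ consists of a nonempty set $A$ and a symmetric ternary operation $\me$ satisfying
\[
\me(x,x,y)=x,\qquad \me(\me(x,y,z),t,u)=\me(x,\me(y,t,u),\me(z,t,u)).
\]
A subset is \emph{convex} if it contains $\me(x,y,z)$ whenever it contains $x$ and $y$, and $\conv X$ denotes the least convex set containing $X$. The \emph{rank} of $\alg{A}$ is the supremum of the integers $r$ such that $\{0,1\}^r$, with componentwise majority, embeds in $\alg{A}$. The \emph{trees} are the median algebras of rank at most $1$.

A mapping
\begin{equation}\label{eq:f}
f\colon \alg{A}_1\times\cdots\times\alg{A}_n\to\alg{B}
\end{equation}
can be read as an aggregation procedure. Each \emph{voter} $i\in[n]=\{1,\ldots,n\}$ casts a \emph{ballot} $x_i\in A_i$, and $f$ assigns an \emph{outcome} to the \emph{profile} $x$. We write $\ess f$ for the number of \emph{essential} arguments of $f$, that is, of voters on whom $f$ depends. After the case of chains was treated in \cite{CMT}, Couceiro, Foldes and Meletiou obtained an analogue of Arrow's theorem \cite{Arrow}, which Couceiro and Meletiou extended to higher rank.

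\begin{thm}[{\cite{CFM,CM}}]\label{thm:known}
A median algebra $\alg{B}$ is a tree if and only if $\ess f\leq 1$ for all median-homomorphisms $f$ from finite products of median algebras to $\alg{B}$. If $\alg{B}$ has finite rank $r$, then $\ess f\leq r$ for all such $f$.
\end{thm}

Preservation of medians is a majority principle: a convex set that contains two of $f(x),f(y),f(z)$ must contain $f(\me(x,y,z))$. This is a strong requirement. As observed in \cite{CFM}, it already excludes the disjunction of two votes. In this paper we ask how much of Theorem~\ref{thm:known} survives when majority is replaced by unanimity. We call \eqref{eq:f} a \emph{weak median-homomorphism} if
\[
f(\me(x,y,z))\in\conv\{f(x),f(y),f(z)\}\qquad\text{for all profiles }x,y,z.
\]
When $\alg{B}$ is a chain, this only says that the outcome of the median profile lies between the least and the greatest of the three outcomes. Unlike homomorphisms, these mappings can depend on arbitrarily many voters even when $\alg{B}$ is a tree (Example~\ref{ex:star}). Our first result shows that this happens in only one way: a single voter appoints at most two deputies, who then settle the outcome.

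\begin{thm}\label{thm:tree}
Let $f$ be a weak median-homomorphism from a finite product of median algebras to a tree. Then at least one of the following holds.
\begin{itemize}
\item[$(i)$] $\ess f\leq 4$.
\item[$(ii)$] There is a voter $i$ such that every mapping obtained from $f$ by fixing the ballot of $i$ has at most two essential arguments.
\end{itemize}
If a median algebra $\alg{B}$ is not a tree, then both assertions fail for some weak median-homomorphism $\{0,1\}^8\to\alg{B}$.
\end{thm}

This suggests counting the voters who have to be consulted. Let $\depth f$ be the \emph{decision tree depth} of $f$: the least $d$ such that $f(x)$ can always be determined by asking at most $d$ voters for their ballots, each voter being chosen in view of the previous answers.

\begin{thm}\label{thm:rank}
Let $\alg{B}$ be a median algebra of finite rank $r$. The greatest depth of a weak median-homomorphism from a finite product of median algebras to $\alg{B}$ is exactly $4r$.
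\end{thm}

Finally, we discard the structure of the codomain. A mapping $f$ from a median algebra to a set is \emph{consistent} if its fibres are subalgebras, that is, if
\[
f(x)=f(y)=f(z)\quad\Longrightarrow\quad f(\me(x,y,z))=f(x).
\]
Weak median-homomorphisms are consistent. So are all injective mappings, and hence any bound has to involve the number of outcomes.

\begin{thm}\label{thm:cons}
Let $c\geq2$ be an integer, and let $f$ be a consistent mapping on a finite product of median algebras that takes at most $c$ values. Then
\begin{itemize}
\item[$(i)$] $\depth f\leq 4(c-1)$, and
\item[$(ii)$] $\ess f\leq 32c(c-1)$.
\end{itemize}
For every $c\geq 2$, there is such a mapping of depth $4(c-1)$, and there is one with at least $\lfloor c^2/4\rfloor$ essential arguments.
\end{thm}

By Theorem~\ref{thm:known}, a median-homomorphism with $c$ values has at most $\log_2c$ essential arguments. Under consistency the correct order is therefore $c^2$ instead of $\log c$. In all three theorems the factors $\alg{A}_i$ may have any size and any rank.

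Apart from \cite{CFM,CM}, the closest earlier work concerns two-element factors, for which subalgebras are the solution sets of $2$-CNF formulas. Theorem~\ref{thm:rank} for $\alg{B}=\{0,1\}$, and Theorem~\ref{thm:cons}$(i)$ for $c=2$, follow from the classical bound on decision tree depth by the product of the two certificate complexities (see \cite{BI,BdW}). Our proof of Theorem~\ref{thm:rank} builds on that argument. Bounds on the number of essential arguments of a Boolean function in terms of certificates can be found in \cite{Wel}.

Extending Tarsi's lemma \cite{AL}, Ben-Sasson and Nordstr\"om \cite{BSN} bounded the number of variables in a minimally unsatisfiable set of $k$-DNF formulas. For $k=2$ these sets correspond to minimal covers of a hypercube by subalgebras, and their result gives $\ess f\leq 8c^3$ in Theorem~\ref{thm:cons} when all factors have two elements. Our Example~\ref{ex:tribes} uses the same substitution as their lower bound, and Example~\ref{ex:quadratic} addresses variables much as the improved lower bound of Nordstr\"om and Razborov \cite{NR} does. Over arbitrary median algebras, however, no bound holds for minimal covers (Remark~\ref{rem:cover}), and Theorem~\ref{thm:cons}$(ii)$ needs a different argument.

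Section~\ref{sec:prelim} collects the tools and the basic example. Theorems~\ref{thm:tree}, \ref{thm:rank} and~\ref{thm:cons} are proved in Sections~\ref{sec:tree}, \ref{sec:rank} and~\ref{sec:cons}, respectively. In Section~\ref{sec:final} we read them as impossibility theorems and state two problems.

\section{Preliminary results}\label{sec:prelim}

Throughout, $\alg{A}=\alg{A}_1\times\cdots\times\alg{A}_n$ is a product of median algebras, and $\ov{P}=A\setminus P$ for $P\subseteq A$. We write $x^a_i$ for the profile $x$ with its $i$-th ballot replaced by $a$, and we set $f_{i,a}(x)=f(x^a_i)$. The empty set counts as a subalgebra. Intersections of subalgebras are subalgebras. The union of two convex sets is also a subalgebra, since two of any three of its points lie in the same convex set.

A \emph{halfspace} is a nonempty convex set whose complement is nonempty and convex. Two subsets \emph{cross} if they cut the ambient set into four nonempty parts. We use the following standard facts (see \cite{BH,Bow}).
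\begin{itemize}
\item Every convex set is an intersection of halfspaces. In particular, halfspaces separate points.
\item The indicator function of a halfspace is a median-homomorphism. The halfspaces of $\{0,1\}^k$ are the sets $\{x\colon x_i=\varepsilon\}$.
\item The rank is the supremum of the sizes of the finite families of pairwise crossing halfspaces.
\item Finitely generated median algebras are finite.
\end{itemize}

By the first fact, $f\colon\alg{A}\to\alg{B}$ is a weak median-homomorphism if and only if $f^{-1}(H)$ is a subalgebra for every halfspace $H$ of $\alg{B}$. Let $\HH(f)$ be the family of those preimages $f^{-1}(H)$ that differ from $\emptyset$ and $A$. It is closed under complements, and two profiles have the same outcome if and only if no member of $\HH(f)$ separates them. If $\alg{B}$ has rank $r$, then a pairwise crossing subfamily of $\HH(f)$ has at most $r$ members.

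A \emph{certificate} for $P\subseteq A$ is a partial profile $\gamma\in\prod_{i\in I}A_i$ all of whose extensions lie in $P$. The set $I$ is its \emph{support}, and $\gamma$ \emph{involves} the voters in $I$. It is \emph{minimal} if no proper restriction of it is a certificate for $P$. Every profile in $P$ extends a minimal certificate. Certificates for disjoint sets must \emph{conflict}, that is, give different ballots to a voter whom they both involve. The next statement is a form of the Baker--Pixley theorem.

\begin{prop}[{\cite{BP}}]\label{prop:BP}
If $S$ is a subalgebra of $\alg{A}$, then every minimal certificate for $\ov{S}$ involves at most two voters.
\end{prop}

\begin{proof}
Suppose that a minimal certificate $\gamma$ involves three distinct voters. For each of them, $S$ contains a profile that agrees with $\gamma$ except at that voter. The median of these three profiles lies in $S$ and extends $\gamma$, a contradiction.
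\end{proof}

\begin{lemma}\label{lem:finite}
Let $f$ be a mapping on $\alg{A}$ and let $k\geq 0$ be an integer. If $\ess f>k$ (resp.\ $\depth f>k$), then the same holds for the restriction of $f$ to some product of finite subalgebras of the $\alg{A}_i$.
\end{lemma}

\begin{proof}
Every finite set of profiles lies in such a product, and neither quantity decreases when the product is enlarged. This settles the case of $\ess f$, since each essential argument is witnessed by two profiles.

For the depth we use induction on $k$. If $k=0$, take two profiles with different outcomes. If $k\geq1$, then for each voter $i$ there is a ballot $a_i$ with $\depth f_{i,a_i}>k-1$. It suffices to take a product that contains $(a_1,\ldots,a_n)$ and the $n$ finite products given by the induction hypothesis.
\end{proof}

\begin{example}\label{ex:tribes}
Consider the Boolean function
\[
t(x_1,x_2,x_3,x_4)=(x_1\wedge x_2)\vee(x_3\wedge x_4).
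\]
The set $t^{-1}(1)$ is a union of two convex sets, and $t^{-1}(0)$ is an intersection of two such unions. Hence both are subalgebras. Let $t_k\colon\{0,1\}^{4k}\to\{0,1\}^k$ apply $t$ to $k$ consecutive blocks of four arguments. Let $s_k(x)$ be the position of the first $1$ in $t_k(x)$, or $k+1$ if there is none. Then $t_k$ is a weak median-homomorphism, and $s_k$ is a consistent mapping with $k+1$ values.

Both have depth $4k$. Indeed, in each pair $\{2l-1,2l\}$, let the voter who is asked first answer $1$ and the other one answer $0$. As long as some voter has not been asked, completing the answers by zeros gives $t_k(x)=(0,\ldots,0)$, whereas completing them by ones does not.
\end{example}

\section{Weak median-homomorphisms over trees}\label{sec:tree}

Call $P\subseteq A$ a \emph{side} if $P$ and $\ov{P}$ are nonempty subalgebras, and let $E(P)=E(\ov{P})$ be the set of voters on whom its indicator function depends. By Proposition~\ref{prop:BP}, each minimal certificate for a side involves one or two voters. Deleting a voter $j\notin E(P)$ from a certificate for $P$ leaves a certificate for $P$. On the other hand, if $x\in P$ and $x^a_j\notin P$, then every certificate for $P$ that $x$ extends involves $j$. Therefore $E(P)$ is the union of the supports of the minimal certificates for $P$.

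We begin with the case of two outcomes.

\begin{prop}\label{prop:four}
For every side $P$ we have $|E(P)|\leq4$.
\end{prop}

\begin{proof}
Suppose that $|E(P)|\geq5$. If two minimal certificates for $P$ had disjoint supports, then the support of every minimal certificate for $\ov{P}$ would meet both and hence lie in their union. This would give $|E(P)|\leq4$. So the supports of the minimal certificates for $P$ meet pairwise. As they have at most two elements and cover more than three voters, they have a common voter $i$. Thus $\{i,j\}$ is such a support for each $j\in E(P)\setminus\{i\}$. The support of a minimal certificate for $\ov{P}$ meets all these pairs, so it contains $i$ as well.

Let $\chi$ be the indicator function of $P$ and let $a\in A_i$. Suppose that $\chi_{i,a}$ depends on two voters $j\neq k$. Then $P$ has a certificate with support $\{i,j\}$ and $\ov{P}$ has one with support $\{i,k\}$, both giving the ballot $a$ to $i$. These do not conflict, which is impossible. Hence each $\chi_{i,a}$ depends on at most one voter.

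Now choose distinct $j_1,j_2,j_3\in E(P)\setminus\{i\}$ and $a_1,a_2,a_3\in A_i$ such that $\chi_{i,a_l}$ depends on $j_l$. Fix a profile $y$ and $\varepsilon\in\{0,1\}$. For $l=1,2,3$, a suitable choice of the ballot of $j_l$ turns $y^{a_l}_i$ into a profile at which $\chi$ equals $\varepsilon$. The median of these three profiles is $y^a_i$, where $a=\me(a_1,a_2,a_3)$. Thus $\chi(y^a_i)=\varepsilon$ for both values of $\varepsilon$, a contradiction.
\end{proof}

We say that a voter $i$ \emph{forces} a side $P$ if $P$ has a certificate with support $\{i\}$. In that case every certificate for $\ov{P}$ involves $i$. We say that $i$ \emph{controls} $P$ if $i$ forces $P$ or $\ov{P}$.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Suppose that $\ess f\geq5$ and let $\HH=\HH(f)$. This is a family of sides, no two of which cross, and the set of essential arguments of $f$ is $\bigcup_{P\in\HH}E(P)$.

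Choose $R\in\HH$ with $E(R)$ maximal under inclusion. By Proposition~\ref{prop:four}, there are $Q\in\HH$ and $u\in E(Q)\setminus E(R)$. By maximality, there is $v\in E(R)\setminus E(Q)$. Passing to complements if necessary, we may assume that $Q\cap R=\emptyset$.

Let $\gamma$ be a minimal certificate for $Q$ that involves $u$. It is a certificate for $\ov{R}$, and it remains one when $u$ is deleted. Hence its support is $\{i,u\}$ for a voter $i\neq u$ who forces $\ov{R}$. Since $i\in E(Q)$, we have $i\neq v$. A minimal certificate $\delta$ for $R$ that involves $v$ therefore has support $\{i,v\}$. Deleting $v$ from $\delta$, we see that $i$ forces $\ov{Q}$.

\begin{claim}\label{claim:control}
The voter $i$ controls every member of $\HH$.
\end{claim}

\begin{proof}
Suppose that $i$ does not control $P\in\HH$. We first show that
\begin{equation}\label{eq:incl}
E(P')\subseteq E(P)\cup\{i\}\qquad\text{for every $P'\in\HH$ controlled by $i$.}
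\end{equation}
We may assume that $i$ forces $\ov{P'}$. Then $\ov{P'}$ is contained neither in $P$ nor in $\ov{P}$. Since $P$ and $P'$ do not cross, $P'$ is contained in one of these two sets. For $w\in E(P')\setminus\{i\}$, the side $P'$ has a certificate with support $\{i,w\}$, and this is a certificate for $P$ or for $\ov{P}$. If $w\notin E(P)$, then deleting $w$ shows that $i$ controls $P$. This proves \eqref{eq:incl}.

Applied to $R$ and $Q$, \eqref{eq:incl} shows that $E(P)$ contains $E(R)\setminus\{i\}$ and $u$. By the maximality of $E(R)$, we get $i\notin E(P)$. As we have just seen, each of $\gamma$ and $\delta$ is a certificate for $P$ or for $\ov{P}$. Deleting $i$ from them, we find that each of $u$ and $v$ forces $P$ or $\ov{P}$. They force the same side, since the two resulting certificates do not conflict. Every certificate for the other side then involves both $u$ and $v$, so that $E(P)=\{u,v\}$.

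This holds for every $P\in\HH$ that $i$ does not control. Together with \eqref{eq:incl}, it shows that $f$ depends only on $i$, $u$ and $v$, a contradiction.
\end{proof}

Fix $a\in A_i$. For $P\in\HH$ with indicator function $\chi$, let $E_a(P)$ be the set of voters on whom $\chi_{i,a}$ depends. It does not contain $i$. We have to show that $\bigcup_{P\in\HH}E_a(P)$ has at most two elements. If each $E_a(P)$ has at most one element, then so does the union, because $E_a(P)=\{j\}$ and $E_a(P')=\{k\}$ with $j\neq k$ would make $P$ and $P'$ cross.

So suppose that some $E_a(P)$ contains two voters $j\neq k$. Call a certificate \emph{admissible} if it does not give $i$ a ballot other than $a$. Whenever $l\in E_a(P')$, both $P'$ and $\ov{P'}$ have an admissible minimal certificate involving $l$. By Claim~\ref{claim:control}, we may assume that $i$ forces $\ov{P}$. Then $P$ has admissible certificates $\gamma_j$ and $\gamma_k$ with supports $\{i,j\}$ and $\{i,k\}$. An admissible minimal certificate for $\ov{P}$ that involves $j$ conflicts with $\gamma_k$, so its support is $\{j,k\}$.

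Now let $P'\in\HH$ and $l\in E_a(P')$. Passing to the complement if necessary, we may assume that $P'$ is disjoint from $P$ or from $\ov{P}$. Let $\eta$ be an admissible minimal certificate for $P'$ that involves $l$. In the first case $\eta$ conflicts with $\gamma_j$ and $\gamma_k$, so its support is $\{j,k\}$. In the second case it conflicts with certificates whose supports are $\{i\}$ and $\{j,k\}$, so its support is $\{i,j\}$ or $\{i,k\}$. In both cases $l\in\{j,k\}$, which proves $(ii)$.

Finally, if $\alg{B}$ is not a tree, then it contains a copy of $\{0,1\}^2$. The mapping $t_2$ of Example~\ref{ex:tribes} is then a weak median-homomorphism into $\alg{B}$. It has eight essential arguments, and at least four of them remain essential when any one is fixed.
\end{proof}

The function $t$ shows that the number $4$ in Theorem~\ref{thm:tree} cannot be lowered, since fixing any of its arguments at $1$ leaves three essential arguments. The next example does the same for the number of deputies. Let $\alg{K}_k$ be the star with centre $0$ and leaves $1,\ldots,k$, in which the median of any three distinct elements is $0$.

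\begin{example}\label{ex:star}
Define $f\colon\alg{K}_k\times\{0,1\}^{2k}\to\alg{K}_k$ by $f(x,z,z')=x$ if $x\neq0$ and $z_x\vee z'_x=1$, and $f(x,z,z')=0$ otherwise. The halfspaces of $\alg{K}_k$ are the sets $\{a\}$, $a\in[k]$, and their complements. Their preimages are the subalgebras
\[
\{x=a\}\cap(\{z_a=1\}\cup\{z'_a=1\})\qquad\text{and}\qquad\{x\neq a\}\cup\{z_a=z'_a=0\}.
\]
Thus $f$ is a weak median-homomorphism with $2k+1$ essential arguments, and each ballot $x\neq0$ appoints two deputies.
\end{example}

\section{Codomains of finite rank}\label{sec:rank}

The classical procedure for deciding membership in a set $P$ reads a certificate for $P$, which shortens every certificate for $\ov{P}$, and repeats. Here we have to decide all members of $\HH(f)$ at a cost that does not depend on their number. We do so by always working on a minimal undecided member, and by measuring progress along pairwise crossing families.

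\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The case $r=0$ is trivial. For $r\geq1$, the algebra $\alg{B}$ contains a copy of $\{0,1\}^r$, and the mapping $t_r$ of Example~\ref{ex:tribes} has depth $4r$.

For the upper bound, Lemma~\ref{lem:finite} allows us to assume that $A$, and hence $\HH=\HH(f)$, is finite. We consult the voters in rounds. At each stage, let $X$ be the set of profiles that agree with the answers received so far. Call $P\in\HH$ \emph{open} if $X$ meets both $P$ and $\ov{P}$. When no member is open, $f$ is constant on $X$ and we stop. Inclusion, disjointness and crossing of members of $\HH$ always refer to subsets of $A$, and not to their traces on $X$.

We maintain integers $w(P)$, $P\in\HH$, with the following properties.
\begin{itemize}
\item[(a)] For every $x\in X\cap P$, there is a set of at most $w(P)$ voters such that each profile in $X$ that agrees with $x$ on these voters lies in $P$.
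\item[(b)] If $P\subseteq Q$, then $w(P)\leq w(Q)$.
\end{itemize}
By Proposition~\ref{prop:BP}, we can start with $w(P)=2$ for all $P$. By (a), we have $w(P)\geq1$ whenever $P$ is open.

In each round, choose an open $P$ that is minimal under inclusion, a profile $x\in X\cap P$, and a set $I$ of voters as in (a). Consult the voters in $I$, and decrease $w(Q)$ by $1$ for every $Q\in\HH$ disjoint from $P$.

Property (b) is preserved, since a subset of a set disjoint from $P$ is disjoint from $P$. To check (a), let $Q$ be disjoint from $P$, let $y\in X\cap Q$, and let $J$ be a set of voters given by (a) for $y$ before the round. Then $J$ meets $I$, since otherwise the profile that agrees with $x$ on $I$ and with $y$ elsewhere would lie in $P\cap Q$. If $y$ agrees with the new answers, then $J\setminus I$ serves for $y$ after the round. For the other members of $\HH$, the old sets of voters still serve.

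Let
\[
\Phi=\max_{\mathcal{F}}\ \sum_{Q\in\mathcal{F}}w(Q)\,w(\ov{Q}),
\]
where $\mathcal{F}$ ranges over the families, possibly empty, of pairwise crossing open members of $\HH$. We always have $\Phi\geq0$, and initially $\Phi\leq4r$. Since $|I|\leq w(P)$, it suffices to show that each round decreases $\Phi$ by at least $w(P)$.

Let $\mathcal{F}$ be a pairwise crossing family whose members are open after the round. They were open before it, and none of their terms has increased. If they all cross $P$, then $\mathcal{F}\cup\{P\}$ was a pairwise crossing family of open sets. The sum over $\mathcal{F}$ is then smaller than the old value of $\Phi$ by at least $w(P)w(\ov{P})\geq w(P)$.

Otherwise, some $Q\in\mathcal{F}$ does not cross $P$. If $Q$ or $\ov{Q}$ is contained in $P$, then it equals $P$ by minimality. So in every case one of these two sets, say $Q$, is disjoint from $P$. The round decreases $w(Q)$ by $1$ and leaves $w(\ov{Q})$ unchanged. As $P\subseteq\ov{Q}$, property (b) shows that the term $w(Q)w(\ov{Q})$ decreases by $w(\ov{Q})\geq w(P)$, as required.
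\end{proof}

\section{Consistent mappings}\label{sec:cons}

In this section $f$ is a consistent mapping on $\alg{A}$ with at most $c$ values, where $c\geq2$. We first bound its depth, using Haxell's extension of Hall's theorem.

\begin{thm}[{\cite{Hax}}]\label{thm:haxell}
Let $(G_s)_{s\in C}$ be a finite family, where each $G_s$ is a finite collection of sets of size $1$ or $2$. Suppose that one cannot choose pairwise disjoint sets $e_s\in G_s$, $s\in C$. Then there are a nonempty $D\subseteq C$ and a set of at most $3(|D|-1)$ elements that meets every member of $\bigcup_{s\in D}G_s$.
\end{thm}

This is the case of $3$-uniform bipartite hypergraphs in \cite{Hax}. Sets of size $1$ are accommodated by adding a new element to each of them.

\begin{proof}[Proof of Theorem~\ref{thm:cons}$(i)$]
Again let $X$ be the set of profiles that agree with the answers received so far. We regard $X$ as the product of the factors of the voters not yet consulted. The nonempty traces on $X$ of the fibres of $f$ will be called \emph{classes}. They partition $X$ into subalgebras, and we stop when only one class is left. A class is a \emph{box} if it is a product of subsets of the factors. After further answers, a box either disappears or remains a box.

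Give weight $1$ to the boxes and weight $4$ to the other classes. Let $\Psi$ be the total weight minus the least weight. Then $\Psi\geq0$, and initially $\Psi\leq4(c-1)$. Moreover, $\Psi$ does not increase when a class becomes a box, and it decreases by at least $1$ when a class disappears. Suppose that there are at least two classes. It suffices to find a nonempty set $Y$ of voters whose consultation decreases $\Psi$ by at least $|Y|$.

If two classes are boxes, then their projections on some factor are disjoint. Consulting the corresponding voter makes one of them disappear.

Suppose now that at most one class is a box. For each class $S$, let $G_S$ be the collection of supports of the minimal certificates for $X\setminus S$. It is nonempty, and its members have size $1$ or $2$ by Proposition~\ref{prop:BP}. If we could choose one such certificate for each class, with pairwise disjoint supports, then a common extension would lie in no class. So Theorem~\ref{thm:haxell} gives a nonempty set $D$ of classes and a set $Y$ of at most $3(|D|-1)$ voters that meets all members of $G_S$ for all $S\in D$. In particular, $Y\neq\emptyset$.

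Consult the voters in $Y$. For $S\in D$, each minimal certificate for $X\setminus S$ involves at most one voter outside $Y$. The new trace of $S$ is thus defined by conditions on single voters, so it is empty or a box. If no class was a box, then turning the members of $D$ into boxes decreases the total weight by $3|D|$ and the least weight by $3$. If one class was a box, it decreases the total weight by at least $3(|D|-1)$ and leaves the least weight unchanged. All further changes can only lower $\Psi$. In both cases $\Psi$ decreases by at least $3(|D|-1)\geq|Y|$.

The bound is attained by the mapping $s_{c-1}$ of Example~\ref{ex:tribes}.
\end{proof}

Since the factors are arbitrary, a bound on the depth does not by itself bound the number of essential arguments. By Lemma~\ref{lem:finite}, it suffices to prove Theorem~\ref{thm:cons}$(ii)$ when $A$ is finite, and we assume this until the end of that proof.

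A voter $j$ is \emph{pivotal} at a profile $u$ if $f(u^a_j)\neq f(u)$ for some $a\in A_j$. Let $\Piv(u)$ be the set of these voters.

\begin{lemma}\label{lem:two}
Let $u$ be a profile and let $b\neq f(u)$. At most two voters $j$ have a ballot $a$ with $f(u^a_j)=b$.
\end{lemma}

\begin{proof}
Three profiles obtained from $u$ by changing the ballots of three different voters, one each, have median $u$.
\end{proof}

The next lemma is the key step. It says that, along the boundary between two fibres, some voter is pivotal a fixed fraction of the time.

\begin{lemma}\label{lem:pair}
Let $S$ and $T$ be distinct fibres of $f$, and let $k\geq 1$. For $\alpha\in[k]$, let $u_\alpha\in S$ and $v_\alpha\in T$ differ only in the ballot of the voter $j_\alpha$, repetitions being allowed. Then some voter in $\{j_1,\ldots,j_k\}$ is pivotal at $u_\alpha$ for at least $k/4$ indices $\alpha$.
\end{lemma}

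\begin{proof}
Let $\Omega$ be the set of pairs $(i,H)$, where $H$ is a halfspace of $\alg{A}_i$. We identify $\alg{A}$ with a subalgebra of $\{0,1\}^\Omega$, the coordinate $(i,H)$ of a profile $x$ recording whether $x_i\in H$. Define $w\in\{0,1\}^\Omega$ by taking in each coordinate the majority value among $v_1,\ldots,v_k$, with ties broken in favour of $v_1$.

For $\omega\in\Omega$, let $M_\omega$ be the set of indices $\alpha$ such that $v_\alpha$ agrees with $w$ at $\omega$. Then $|M_\omega|\geq k/2$, and $1\in M_\omega$ in case of equality. Hence any two of these sets meet. By Proposition~\ref{prop:BP}, applied to the subalgebra $T$ of $\{0,1\}^\Omega$, it follows that $w\in T$. In particular $w$ is a profile, and $w\notin S$. Applying the same proposition to $S$, we find coordinates $\omega=(p,H)$ and $\omega'=(q,H')$, possibly equal, such that no member of $S$ agrees with $w$ at both.

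Take $\beta\in M_\omega\cap M_{\omega'}$. The profile $v_\beta$ agrees with $w$ at both coordinates and $u_\beta$ does not, so $j_\beta\in\{p,q\}$. By symmetry, we may assume that $j_\beta=q$.

Let $\alpha\in M_\omega$. If $j_\alpha=p$, then $p$ is pivotal at $u_\alpha$. Otherwise $u_\alpha$ agrees with $w$ at $\omega$. Replacing its $q$-th ballot by that of $w$ then gives a profile that agrees with $w$ at $\omega$ and at $\omega'$, whether or not $p=q$. This profile lies outside $S$, so $q$ is pivotal at $u_\alpha$. One of these two cases occurs for at least $|M_\omega|/2\geq k/4$ indices, and the corresponding voter belongs to $\{j_1,\ldots,j_k\}$.
\end{proof}

\begin{lemma}\label{lem:fibre}
Let $S$ be a fibre of $f$ and let $s\geq1$. Let $R$ be a set of voters, each of whom is pivotal at some profile in $S$. If $|\Piv(u)\cap R|\leq s$ for all $u\in S$, then
\[
|R|\leq16(c-1)\ln(3s).
\]
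\end{lemma}

\begin{proof}
We may assume that $N=|R|\geq2$. For each $j\in R$, choose $u_j\in S$ with $j\in\Piv(u_j)$. For $Q\subseteq R$, let
\[
L(Q)=\{(j,l)\in R\times Q\colon l\in\Piv(u_j)\}.
\]
Then $|L(R)|\leq sN$. Also $|L(Q)|\geq|Q|$, because $(l,l)\in L(Q)$ for $l\in Q$.

Let $Q\neq\emptyset$. For each $(j,l)\in L(Q)$, choose a profile outside $S$ that differs from $u_j$ only at $l$. Some fibre $T$ contains the chosen profile for $k\geq|L(Q)|/(c-1)$ of these pairs. By Lemma~\ref{lem:two}, each $j$ is the first entry of at most two of those $k$ pairs. So Lemma~\ref{lem:pair} gives a voter $l\in Q$ who is pivotal at $u_j$ for at least $k/8$ indices $j$. Thus
\[
|L(Q\setminus\{l\})|\leq\Bigl(1-\frac{1}{8(c-1)}\Bigr)|L(Q)|.
\]
Starting from $Q=R$, delete $h=\lceil N/2\rceil$ voters in this way. At least $N/3$ voters remain, and therefore $N/3\leq sNe^{-h/(8(c-1))}$. Hence $N\leq2h\leq16(c-1)\ln(3s)$.
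\end{proof}

Lemmas~\ref{lem:two} and~\ref{lem:fibre} already give a bound of order $c^2\log c$. To remove the logarithm, we show that when many voters are pivotal at the same profile, most of them matter for many fibres. Let $\mu(j)$ be the number of fibres containing a profile at which $j$ is pivotal. Note that $\mu(j)\geq2$ for every essential $j$. For an integer $M\geq2$, let $R_M$ be the set of essential voters $j$ with $\mu(j)\leq M$.

\begin{lemma}\label{lem:mult}
For every profile $u$ we have $|\Piv(u)\cap R_M|\leq4M-6$.
\end{lemma}

\begin{proof}
We may assume that $\Piv(u)\cap R_M\neq\emptyset$. For each $j$ in this set, choose a profile $v_j$ that differs from $u$ only at $j$ and satisfies $f(v_j)\neq f(u)$. By Lemma~\ref{lem:two}, there is a subset $J$ of size $h\geq|\Piv(u)\cap R_M|/2$ such that the outcomes $f(v_j)$, $j\in J$, are pairwise distinct.

For distinct $i,j\in J$, consider the profile obtained from $u$ by making both changes. Its outcome differs from $f(v_i)$ or from $f(v_j)$. Hence $j$ is pivotal at $v_i$, or $i$ is pivotal at $v_j$. In addition, each $j\in J$ is pivotal at $u$ and at $v_j$. Since $u$ and the $v_j$, $j\in J$, lie in pairwise distinct fibres,
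\[
hM\geq\sum_{j\in J}\mu(j)\geq2h+\binom{h}{2}.
\]
Thus $h\leq2M-3$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}$(ii)$]
Fix $M\geq2$. For each fibre $S$, apply Lemma~\ref{lem:fibre} to the voters in $R_M$ who are pivotal somewhere in $S$. By Lemma~\ref{lem:mult}, we may take $s=4(M-1)$. Summing over the fibres gives
\[
\sum_{j\in R_M}\mu(j)\leq16c(c-1)\ln(12(M-1)).
\]
Since $1/\mu(j)=\sum_{M\geq\mu(j)}1/(M(M+1))$, we obtain
\[
\ess f=\sum_{M\geq2}\frac{1}{M(M+1)}\sum_{j\in R_M}\mu(j)\leq16c(c-1)\sum_{M\geq2}\frac{\ln(12(M-1))}{M(M+1)}.
\]
By partial summation, the last sum equals
\[
\frac{\ln12}{2}+\sum_{M\geq3}\frac1M\ln\frac{M-1}{M-2}\leq\frac{\ln12}{2}+\sum_{M\geq3}\frac{1}{M(M-2)}=\frac{\ln12}{2}+\frac34<2.
\]
Hence $\ess f\leq32c(c-1)$.
\end{proof}

The following example completes the proof of Theorem~\ref{thm:cons}.

\begin{example}\label{ex:quadratic}
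Let $p=\lceil c/2\rceil$ and $q=\lfloor c/2\rfloor$, and take $c$ distinct outcomes $\rho_1,\ldots,\rho_p,\sigma_1,\ldots,\sigma_q$. On the product $\alg{K}_p\times\alg{K}_q\times\{0,1\}^{[p]\times[q]}$, which has $pq+2$ factors, define
\[
f(x,y,z)=\begin{cases}
\rho_x&\text{if $x\neq0$, and $y=0$ or $z_{xy}=0$,}\\
\sigma_y&\text{if $y\neq0$, and $x=0$ or $z_{xy}=1$,}\\
\rho_1&\text{if $x=y=0$.}
\end{cases}
\]
For $i\geq2$, the fibre of $\rho_i$ is
\[
\{x=i\}\cap\bigcap_{j\in[q]}\bigl(\{y\neq j\}\cup\{z_{ij}=0\}\bigr).
\]
The fibre of $\rho_1$ has the same description, with $\{x\in\{0,1\}\}\cap(\{x=1\}\cup\{y=0\})$ in place of $\{x=1\}$. The fibre of $\sigma_j$ is $\{y=j\}\cap\bigcap_{i\in[p]}(\{x\neq i\}\cup\{z_{ij}=1\})$. All these sets are intersections of unions of at most two convex sets, so $f$ is consistent. It depends on each of the $pq=\lfloor c^2/4\rfloor$ arguments $z_{ij}$.
\end{example}

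\begin{rem}\label{rem:cover}
Theorem~\ref{thm:cons}$(ii)$ has no analogue for minimal covers by subalgebras. Let $k\geq3$. The product $\alg{K}_k\times\{0,1\}^k$ is the union of the two subalgebras
\[
S_\varepsilon=\bigcap_{a\in[k]}\bigl(\{x\neq a\}\cup\{z_a=\varepsilon\}\bigr),\qquad\varepsilon\in\{0,1\}.
\]
Each $S_\varepsilon$ is generated by its profiles with $x\neq0$, and these do not lie in $S_{1-\varepsilon}$. So neither set can be replaced in the cover by a smaller subalgebra, although both depend on all $k+1$ voters.
\end{rem}

\section{Concluding remarks}\label{sec:final}

In Theorem~\ref{thm:known}, a majority principle on triples of profiles forces a dictator when the codomain is a tree. Under the unanimity principle, the dictator gives way to a committee of at most four voters, or to a leader who appoints at most two deputies. Trees are still singled out by the conclusion. Combining Theorems~\ref{thm:tree} and~\ref{thm:rank} with the mapping $t_2$ of Example~\ref{ex:tribes}, we get the following.

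\begin{cor}
For a median algebra $\alg{B}$, the following are equivalent, where $f$ ranges over the weak median-homomorphisms from finite products of median algebras to $\alg{B}$.
\begin{itemize}
\item[$(i)$] $\alg{B}$ is a tree.
\item[$(ii)$] Every $f$ satisfies one of the two alternatives of Theorem~\ref{thm:tree}.
\item[$(iii)$] Every $f$ has depth at most $4$.
\end{itemize}
\end{cor}

If the voters are to be treated equally, then no choice of codomain helps.

\begin{cor}
Let $\alg{C}$ and $\alg{B}$ be median algebras. If a nonconstant weak median-homomorphism $f\colon\alg{C}^n\to\alg{B}$ is invariant under a transitive group of permutations of the voters, then $n\leq4$.
\end{cor}

\begin{proof}
Take $P\in\HH(f)$. The set $E(P)$ is nonempty and invariant, so it equals $[n]$. Now apply Proposition~\ref{prop:four}.
\end{proof}

The function $t$ shows that $n=4$ is possible. We leave two questions open. The first concerns the constant in Theorem~\ref{thm:cons}$(ii)$.

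\begin{problem}
Let $N(c)$ be the greatest number of essential arguments of a consistent mapping with $c$ values on a finite product of median algebras. We have shown that $N(2)=4$ and that $\lfloor c^2/4\rfloor\leq N(c)\leq32c(c-1)$. Does $N(c)/c^2$ converge, and to what limit?
\end{problem}

The proofs of Theorem~\ref{thm:tree} and Theorem~\ref{thm:cons}$(i)$ only use that the operation of each factor is a majority operation. The proof of Lemma~\ref{lem:pair}, on the other hand, relies on halfspaces.

\begin{problem}
Does a quadratic bound on the number of essential arguments hold for consistent mappings on products of arbitrary majority algebras?
\end{problem}

\end{document}
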